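\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Time to exact equilibrium of transport flows\\ when drivers have persistent tastes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study best-response dynamics of $N$ drivers in Beckmann's model when the random utility terms (for example, independent Gumbel variables of scale $\gamma$) are drawn once and kept. Costs are non-decreasing, and one driver changes the cost of a route by at most $L/N$. Let $\kappa=\max\{L/\gamma,2\}$, fix a confidence level, and let $N\gtrsim\kappa^2$. On every network and from every start, the dynamics stops at an \emph{exact} pure Nash equilibrium within time $2\ln N+\exp(O(\sqrt\kappa\ln\kappa))$, where each driver revises at rate one. For smooth costs the first term becomes $(1+o(1))\ln N$, which is optimal. The second term is optimal up to logarithms in the exponent: with two admissible routes per driver and a start that depends on the tastes, $\exp(\Omega(\sqrt{\kappa/\ln\kappa}))$ successive moves can be necessary.
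\end{abstract}

\section{Introduction}
Equilibrium traffic assignment goes back to the 1950s \cite{beckmann}. Its random utility version is due to Daganzo and Sheffi \cite{daganzo}. An equilibrium is a credible forecast only if drivers can reach it in a reasonable time. Gasnikova, Gasnikov, Kholodov and Zukhba \cite{source} argue that this time is $c_1+c_2\ln N$ for $N$ drivers. They sketch a conductance argument for logit dynamics and observe the same law for best response on Braess's network.

In \cite{source} the Gumbel noise is redrawn at every revision, so drivers never stop switching and only the total flows settle. Without noise, best response does stop, at a pure Nash equilibrium \cite{rosenthal}. But finding such an equilibrium in a general network is PLS-complete, and every improving path can be exponentially long \cite{fpt,arv}.

In this paper the noise is drawn once, so that it describes the taste of a driver. The main result is Theorem~\ref{Th:main}. For non-decreasing Lipschitz costs and independent, sufficiently dispersed tastes, best response reaches an exact Nash equilibrium in time $c_1+2\ln N$. For smooth costs the optimal coefficient of $\ln N$ is $1$. With Gumbel tastes, $c_1$ depends only on the confidence level and on the ratio $\kappa$ of congestion sensitivity to taste dispersion, provided $N\gtrsim\kappa^2$. It does not depend on the numbers of edges, routes or origin--destination pairs, and $\kappa$ need not be small. Theorem~\ref{Th:where} shows that the dynamics then stops within $O(\sqrt{\kappa/N})$ of the stochastic equilibrium considered in \cite{source}.

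The second main result is Theorem~\ref{Th:lower}, a lower bound for prescribed route sets and a start chosen after the tastes. The two bounds together give the worst-case value $c_1=\exp(\kappa^{1/2+o(1)})$. In particular, the worst-case time ceases to be polynomial in $N$ at $\kappa=(\ln N)^{2+o(1)}$.

For a continuum of agents, best response with persistent tastes aggregates to a perturbed best-response equation \cite{ely}. That limit does not see the last few drivers, on whom exact convergence depends. Fast convergence to \emph{approximate} equilibria is known for symmetric congestion games with bounded jumps \cite{chien}, for aggregative games \cite{babichenko}, and for congestion games with randomly perturbed costs \cite{fptas}. In the last model, exact convergence is known to take polynomial time under structural restrictions, such as deviations that change boundedly many edges \cite{ggm}. The perturbations there are common to all players and may be small, so those results and ours do not imply each other. For redrawn noise see \cite{auletta,kleer}. We know of no earlier logarithmic bound for exact convergence on general networks.

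Several tools are borrowed. Lemma~\ref{L:drift} is a Frank--Wolfe type estimate. Counting variables with small reduced costs comes from random integer programming \cite{dyer}. The use of blocks with many distinct movers comes from the smoothed analysis of local max-cut \cite{er,abpw}. The spin system of Lemma~\ref{L:spins} follows Michel and Scott \cite{ms}, whose smoothed lower bound $2^{\Omega(\sqrt n)}$ for 3-FLIP is the closest precedent for Theorem~\ref{Th:lower}.

\section{Traffic assignment with persistent tastes. Problem statement}

\textbf{The game.} The road network is a directed graph $(V,E)$. Driver $i\in\{1,\dots,N\}$ has a non-empty set $P_i$ of admissible routes. It may consist of all simple paths between her origin and destination, or of some of them. In a profile $s\in\prod_iP_i$, the flow $f_e(s)$ is the number of drivers on edge $e$. For $y\in\R^E$ write $T_p(y)=\sum_{e\in p}y_e$.

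Each cost function $\tau_e:[0,N]\to\R$ is non-decreasing and $a_e$-Lipschitz. For some $L>0$,
\begin{equation}\label{eq:L}
\sum_{e\in p}a_e\le L/N\quad\text{for every admissible route }p.
\end{equation}
In the scaling $\tau_e(z)=\tilde\tau_e(z/N)$ of \cite{source}, $L$ does not depend on $N$. Driver $i$ has a taste vector $\xi_i\in\R^{P_i}$ and pays
\[
C_i(s)=T_{s_i}\bigl(\tau(f(s))\bigr)-\xi_{i,s_i}.
\]
A move of one driver is \emph{improving} if it strictly lowers her cost, her own effect on the flows included. The decrease is the \emph{gain} of the move. A (pure) \emph{Nash equilibrium} is a profile with no improving move. The gain of any move equals the decrease of the potential
\[
\Phi_\xi(s)=\sum_{e\in E}\sum_{j=1}^{f_e(s)}\tau_e(j)-\sum_i\xi_{i,s_i}.
\]

\textbf{Tastes.} The vectors $\xi_1,\dots,\xi_N$ are independent. We assume that there are $\gamma>0$ and $\ell\ge1$ with the following property. For each $i$ and $p\in P_i$ there is a vector $d=d^{i,p}\in\R^{P_i}$ such that
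\begin{equation}\label{eq:shift}
1\le d_p-d_q\le\ell\quad(q\ne p),\qquad
\Prob(\xi_i+ud\in\mathcal A)\le e^{u/\gamma}\,\Prob(\xi_i\in\mathcal A)
\end{equation}
for all $u\ge0$ and all Borel sets $\mathcal A$.

The basic example is that of \emph{Gumbel tastes}: all $\xi_{i,p}$ are i.i.d.\ Gumbel with scale $\gamma$. Their density satisfies $\varphi(z-u)\le e^{u/\gamma}\varphi(z)$, so \eqref{eq:shift} holds with $\ell=1$ and $d$ a coordinate vector. Another example is $\xi_{i,p}=\sum_{e\in p}\xi_{i,e}$ with independent Gumbel, logistic or Laplace terms of scale $\gamma_0$, on routes of at most $\ell$ edges. Here $d_q=|p\cap q|$ and $\gamma=\gamma_0/\ell$. Adding an independent vector to $\xi_i$ preserves \eqref{eq:shift}. Put
\[
\kappa=\max\{L/\gamma,\ \ell,\ 2\}.
\]

\textbf{Best-response dynamics.} Each driver has an independent Poisson clock of rate $\lambda$. When it rings, she switches to a best response if that is an improving move. Ties are broken by a fixed rule. The initial profile $s(0)$ may be any measurable function of the tastes. Let $T_{eq}$ be the first time at which $s(t)$ is a Nash equilibrium. Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

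\begin{theorem}\label{Th:main}
Assume \eqref{eq:L} and \eqref{eq:shift}. Let $\sigma\in(0,1/2)$, $K=\kappa/\sigma$ and $N\ge CK^2$. Each of the following bounds holds with probability at least $1-\sigma$ over the tastes and the clocks.
\begin{enumerate}
\item[(a)] For every choice of $s(0)$,
\[
\lambda T_{eq}\le 2\ln N+K^{C\sqrt K}.
\]
\item[(b)] Suppose also that each $\tau_e$ is differentiable and $|\tau_e'(x)-\tau_e'(y)|\le a_e|x-y|/N$. Then for every choice of $s(0)$,
\[
\lambda T_{eq}\le \ln N+C\ln\ln N+K^{C\sqrt K}.
\]
\item[(c)] If every driver has at least two routes, then $\lambda T_{eq}\ge\ln N-\ln(100K)$ for some choice of $s(0)$.
\end{enumerate}
\end{theorem}

Part (b) covers all non-decreasing $\tilde\tau_e\in C^2[0,1]$, including the usual quartic BPR costs. One takes $Na_e=\max\{\|\tilde\tau_e'\|_\infty,\|\tilde\tau_e''\|_\infty\}$.

\section{Convergence time}\label{sec:time}
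We choose the units of time and cost so that $\lambda=1$ and $L=N$. Then $\sum_{e\in p}a_e\le1$ and $1/\gamma\le\kappa/N$. For a difference $\Delta=\tau(f)-\tau(f')$ put $\|\Delta\|^2=\sum_{e:\,a_e>0}\Delta_e^2/a_e$. Monotonicity, the Lipschitz bound and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:coco}
\langle\Delta,f-f'\rangle\ge\|\Delta\|^2,\qquad |T_p(\Delta)|\le\|\Delta\|.
\end{equation}

\textbf{Fractional equilibrium.} Let each driver split her unit of flow according to a probability vector $\pi_i$ on $P_i$. Let $\pi$ minimize the convex function
\[
\sum_e\int_0^{f_e(\pi)}\tau_e(z)\,dz-\sum_{i,p}\xi_{i,p}\pi_{ip}.
\]
If there are several minimizers, take the one of least Euclidean norm. Write $\hat f=f(\pi)$ and $\hat\tau=\tau(\hat f)$. The \emph{reduced costs} are
\[
r_{ip}=T_p(\hat\tau)-\xi_{i,p}-\min_{q\in P_i}\{T_q(\hat\tau)-\xi_{i,q}\}\ge0.
\]
By optimality, $\pi_{ip}>0$ implies $r_{ip}=0$. Let $\hat s_i$ be the first route, in a fixed order, with $r_{i,\hat s_i}=0$. Let $m(u)$ count the pairs $(i,p)$ with $p\ne\hat s_i$ and $r_{ip}\le u$. Let $n(u)$ count the drivers that occur in these pairs.

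\begin{lemma}\label{L:stab}
Let $\hat\tau^I$ be the fractional equilibrium costs after a set $I$ of drivers is removed. Then $|T_p(\hat\tau)-T_p(\hat\tau^I)|\le|I|$ for every admissible route $p$.
\end{lemma}
\begin{proof}
Put $\Delta=\hat\tau-\hat\tau^I$. For $i\notin I$, adding the two optimality conditions gives $\sum_p(\pi_{ip}-\pi^I_{ip})T_p(\Delta)\le0$. By \eqref{eq:coco},
\[
\|\Delta\|^2\le\langle\Delta,\hat f-\hat f^I\rangle\le\sum_{i\in I}\sum_p\pi_{ip}T_p(\Delta)\le|I|\,\|\Delta\|.
\]
Hence $|T_p(\Delta)|\le\|\Delta\|\le|I|$.
\end{proof}

The next lemma bounds the number of nearly indifferent drivers independently of $N$ and of the network.

\begin{lemma}\label{L:few}
We have $\E m(u)\le2\kappa(u+2)$ if $0\le u\le N/\kappa-2$, and $\E n(u)\le2\kappa(u+2)$ for all $u\ge0$. If $\hat\tau$ is replaced by a deterministic cost vector, then $\E n(u)\le2\kappa u$.
\end{lemma}
\begin{proof}
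First fix a deterministic cost vector. Let $\mathcal A_p$ be the set of taste vectors for which $p$ is the unique best route of driver $i$. These sets are disjoint. If $p$ has reduced cost at most $u$, then $\xi_i+u'd^{i,p}\in\mathcal A_p$ for every $u'>u$. By \eqref{eq:shift}, the expected number of routes of $i$ with reduced cost at most $u$ is therefore at most $e^{u\kappa/N}$.

Now $\hat\tau^{\{i\}}$ is independent of $\xi_i$. By Lemma~\ref{L:stab}, $r_{ip}\le u$ implies that $p$ has reduced cost at most $u+2$ under $\hat\tau^{\{i\}}$. Thus $\E m(u)\le N(e^{(u+2)\kappa/N}-1)$. All claims follow from $e^x-1\le2x$ on $[0,1]$ and $n(u)\le\min\{m(u),N\}$.
\end{proof}

\textbf{Decrease of the potential.} Define
\[
R(s)=\sum_ir_{i,s_i},\qquad
B(s)=\sum_e\Biggl[\sum_{j=1}^{f_e(s)}(\tau_e(j)-\hat\tau_e)-\sum_{j=1}^{\lfloor\hat f_e\rfloor}(\tau_e(j)-\hat\tau_e)\Biggr],\qquad G=R+B.
\]
Each bracket is non-negative because $\tau_e$ is non-decreasing. The difference $G-\Phi_\xi$ does not depend on $s$. Put also
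\[
D(s)=\sum_i(1-\pi_{i,s_i}),\qquad z=f(s)-\hat f,\qquad\Delta=\tau(f(s))-\hat\tau.
\]
Since $z=\sum_{i,q}\pi_{iq}(\mathbf 1_{s_i}-\mathbf 1_q)$, we have
\begin{equation}\label{eq:z}
|z_e|\le D,\qquad\sum_ea_e(z_e)_+\le D,\qquad\sum_ea_e|z_e|\le2D.
\end{equation}
A driver not counted by $n(u)$ has $\pi_{i,\hat s_i}=1$, and all her other routes have reduced cost above $u$. So for $u>0$,
\begin{equation}\label{eq:D}
\max\bigl\{D(s),\ \#\{i:s_i\ne\hat s_i\}\bigr\}\le n(u)+G(s)/u.
\end{equation}

\begin{lemma}\label{L:drift}
Let $g_i(s)\ge0$ be the gain of a best response of driver $i$. For every $u>0$,
\[
\sum_ig_i(s)\ge(1-2/u)\,G(s)-2n(u).
\]
Moreover, $B\le2D^2+D$. Every Nash equilibrium differs from $\hat s$ in at most $2n(4)$ drivers.
\end{lemma}
\begin{proof}
Joining a route raises its cost by at most $1$. So, whenever $r_{iq}=0$,
\[
g_i\ge r_{i,s_i}+T_{s_i}(\Delta)-T_q(\Delta)-\mathbf 1\{q\ne s_i\}.
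\]
Averaging over $q\sim\pi_i$ and summing over $i$ gives $\sum_ig_i\ge R+\langle\Delta,z\rangle-D$.

If $z_e\le0$, the bracket of $e$ in $B$ reduces to at most $|z_e|$ terms, each at most $|\Delta_e|$. If $z_e>0$, it reduces to at most $z_e+1$ terms, each at most $\Delta_e\le a_ez_e$. By \eqref{eq:z},
\[
B\le\langle\Delta,z\rangle+D\le2D^2+D.
\]
Hence $\sum_ig_i\ge G-2D$, and \eqref{eq:D} gives the first claim. At a Nash equilibrium this claim with $u=4$ gives $G\le4n(4)$. Then \eqref{eq:D} gives the last claim.
\end{proof}

\textbf{The last moves.} Lemma~\ref{L:drift} will bring $G$ below the level
\[
g=1200K.
\]
It gives no control near $G=0$, where the gains may be tiny. The next lemma treats all improving paths in this region at once.

\begin{lemma}\label{L:end}
With probability at least $1-\sigma/2$ over the tastes, every improving path that starts in $\{G\le g\}$ has at most $K^{C\sqrt K}$ moves.
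\end{lemma}
\begin{proof}
Put $S(\xi,h)=\{s:\Phi_\xi(s)\le\min\Phi_\xi+h\}$. Since $G\ge0$, we have $\{G\le g\}\subseteq S(\xi,g)$. Let $Q=\lceil g^2\rceil$ and $k=\lceil\sqrt K\rceil$. Our assumption on $N$ gives $4g+2\le N/\kappa$. By Lemma~\ref{L:few} and Markov's inequality, the bounds
\[
2m(4g)<Q,\qquad n(1)\le g
\]
hold with probability at least $1-\sigma/4$. Let $\mathcal G$ be the event that they hold and $\min G\le g$. (If $\min G>g$, there is nothing to prove.)

On $\mathcal G$, each $s\in S(\xi,3g)$ has $G(s)\le4g$. By \eqref{eq:D} it differs from $\hat s$ in at most $5g$ drivers, and each difference is a pair counted by $m(4g)$. Hence $|S(\xi,3g)|\le Q^{5g}$. Moreover, the drivers whose route varies over $S(\xi,3g)$ use at most $Q$ driver--route pairs there in total.

A \emph{pattern} $\omega$ is a list of $k$ moves, in which driver $i_j$ moves from the profile $s^j$ to a route $q_j\ne s^j_{i_j}$. The drivers $i_1,\dots,i_k$ must be distinct, and $s^1,\dots,s^k$ must agree outside these drivers. Call $\omega$ \emph{$h$-low} if the profiles before and after each of its moves lie in $S(\xi,h)$. To count patterns, choose $s^1$, then the pairs $(i_j,q_j)$, and then $s^2,\dots,s^k$. On $\mathcal G$ this shows that the number of $3g$-low patterns is at most
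\[
W=Q^{5g+k^2}.
\]

Put $M=\lceil(4eW/\sigma)^{1/k}\rceil$ and $\eps=g/(k\ell M)$. Let $\mathcal A_\omega$ be the set of $\xi\in\mathcal G$ for which $\omega$ is $g$-low and all its $k$ gains lie in $(0,\eps]$. For $\nu\in\{0,\dots,M-1\}^k$, translate $\mathcal A_\omega$ by adding $\eps\nu_jd^{i_j,q_j}$ to $\xi_{i_j}$ for each $j$. These $M^k$ translates have three properties.
\begin{itemize}
\item They are disjoint. Indeed, the $j$th gain grows by $\eps\nu_j$ times a number that is at least $1$ and depends only on $\omega$ and $j$.
\item Each has probability at least $e^{-1}\Prob(\mathcal A_\omega)$. This follows from \eqref{eq:shift}, independence and $kM\eps\le g\le\gamma$.
\item Each lies in the set $\mathcal B_\omega$ of tastes for which $\omega$ is $2g$-low and at most $W$ patterns are $2g$-low. Indeed, a translation $\xi\mapsto\xi'$ changes every difference of potentials by at most $kM\eps\ell=g$. So $S(\xi,g)\subseteq S(\xi',2g)\subseteq S(\xi,3g)$.
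\end{itemize}
No taste vector belongs to more than $W$ of the sets $\mathcal B_\omega$. Therefore
\[
\sum_\omega\Prob(\mathcal A_\omega)\le eM^{-k}\sum_\omega\Prob(\mathcal B_\omega)\le eM^{-k}W\le\sigma/4.
\]

Now take $\xi\in\mathcal G\setminus\bigcup_\omega\mathcal A_\omega$ and an improving path in $S(\xi,g)$. The path does not repeat a profile, so any $Q^k$ consecutive moves involve at least $k$ drivers. The first moves of the first $k$ of these drivers form a $g$-low pattern. One of them must gain more than $\eps$. The total gain along the path is at most $g$, so its length is at most $(k\ell M+1)Q^k\le K^{C\sqrt K}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:main}]
Away from equilibrium, moves occur at rate at least $1$. Lemma~\ref{L:end} and Markov's inequality show that the time from entering $\{G\le g\}$ to $T_{eq}$ is at most $K^{C\sqrt K}$, except with probability $3\sigma/4$. For (a) and (b) it remains to bound the entrance time with failure probability $\sigma/4$.

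At any flow, the travel time of $p$ is within $N$ of $T_p(\hat\tau)$. So a route with $r_{ip}>2N$ is never a best response. We may therefore raise tastes so as to replace each $r_{ip}$ by $\min\{r_{ip},3N\}$, keeping the same $\pi$. This preserves the trajectory, the set $\{G\le g\}$, and $n(u)$ for $u<3N$. After this change $G\le7N^2$ everywhere.

\emph{(a)} Put $\phi(t)=\E G(s(t))$ and $t_0=2\ln N$. By Lemmas~\ref{L:few} and~\ref{L:drift},
\[
\phi'(t)\le-(1-2/u)\phi(t)+4\kappa(u+2),\qquad 0<u<3N.
\]
On $[0,t_0]$ take $u=2+(t_0-t)^2$. Since $\exp\int_0^\infty\frac{2\,dx}{2+x^2}<10$, Gr\"onwall's inequality gives
\[
\phi(t_0)\le10\Bigl(7+4\kappa\int_0^\infty e^{-x}(4+x^2)\,dx\Bigr)\le300\kappa.
\]
Hence $\Prob(G(s(t_0))>g)\le\sigma/4$.

\emph{(b)} Let $A=C_1K\ln N$, where $C_1$ is a large absolute constant. If $N<A^8$, then (b) follows from (a), so assume $N\ge A^8$. Apply Lemma~\ref{L:few} and Markov's inequality at $u=1,2,4,\dots$ up to $2N$. With probability at least $1-\sigma/20$ we get $n(u)\le A(u+1)$ for all $u\ge0$. Fix such tastes. Lemma~\ref{L:drift} with $u=4$ gives
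\begin{equation}\label{eq:half}
\E\bigl[G(s(t+t'))\mid s(t)\bigr]\le e^{-t'/2}G(s(t))+4n(4).
\end{equation}
At time $t_1=28\ln A$ we therefore have $G\le N^2A^{-12}$, except with probability $1/A$. Condition on this event. As $G$ never increases, \eqref{eq:D} gives $D\le A+2\sqrt{AG}\le NA^{-5}$ at all later times.

Put $H=\sum_e\int_{\hat f_e}^{f_e}(\tau_e(x)-\hat\tau_e)\,dx$. Then $\|\Delta\|^2\le2H\le2D^2$. The error bound for the trapezoid rule and \eqref{eq:z} give
\[
\langle\Delta,z\rangle\ge2H-2D^3/N.
\]
Let $b_i$ be the route that driver $i$ would hold after revising at the current profile, and put $D'=D(b)$. If $r_{iq}=0$, then
\[
r_{i,b_i}+T_{b_i}(\Delta)-T_q(\Delta)\le\mathbf 1\{q\ne b_i\}.
\]
Averaging over $q\sim\pi_i$ and summing gives $\langle\Delta,f(b)-\hat f\rangle\le D'$. The same inequality gives $r_{i,b_i}\le2\sqrt{2H}+1$. Our bound on $n(u)$ then yields
\begin{equation}\label{eq:b}
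D'\le3A(\sqrt H+1),\qquad R(b)\le CA(H+1).
\end{equation}
At most $D+D'$ drivers have $b_i\ne s_i$. The move of such a driver increases $H$ by at most $T_{b_i}(\Delta)-T_{s_i}(\Delta)+1$ and changes $D$ by at most $1$. So the generator $\mathcal L$ of the dynamics satisfies
\[
\mathcal LH\le-2H+2D^3/N+D+2D',\qquad \mathcal L(D^2)\le2D(D'-D)+D+D'.
\]
Let $U=H+A^{-4}D^2\le2N^2$. Using $D\le A^2\sqrt U$, $D\le NA^{-5}$ and \eqref{eq:b}, we obtain
\[
\mathcal LU\le-(2-8/A)U+CA^2(\sqrt U+1)\le-(2-9/A)U+CA^5.
\]
Since $A\ge\ln N$, it follows that $\E U\le CA^5$, and hence $\E D^2\le CA^9$, at all times after $t_2=t_1+\ln N$.

At time $t_2$ at most $D$ drivers have positive reduced cost. All of them revise before $t_3=t_2+7\ln A$, except with probability $1/A$. Let $R'$ be the part of $R$ due to drivers who have revised since $t_2$. Then $(\E R')'=-\E R'+\E R(b)$, so $\E R'\le CA^6$ by \eqref{eq:b}. Also $\E B\le CA^9$ by Lemma~\ref{L:drift}. Thus $G(s(t_3))\le A^{11}$, except with probability $2/A$.

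After a further time $22\ln A$, the conditional mean of $G$ is at most $1+4n(4)$, by \eqref{eq:half}. The mean of this bound over the tastes is at most $49\kappa$. Hence $G\le g$ at time $\ln N+57\ln A$, except with probability $\sigma/20+3/A+49\kappa/g\le\sigma/4$.

\emph{(c)} Start with $s_i(0)\ne\hat s_i$ for all $i$. By Lemma~\ref{L:drift}, all but $2n(4)$ drivers revise by time $T_{eq}$. By Lemma~\ref{L:few}, $\Prob(2n(4)>48K)\le\sigma/2$. At time $\ln N-\ln(100K)$, the number of drivers who have not revised is binomial with mean $100K$. By Chebyshev's inequality it exceeds $48K$, except with probability $\sigma/2$.
\end{proof}

\section{Relation to the stochastic Beckmann model}\label{sec:where}
Let $x_p(s)$ be the number of drivers on route $p$. Let $x^*$ be the vector of route shares in the logit equilibrium, with edge flows $f^*_e=N\sum_{p\ni e}x_p^*$ and costs $\tau^*=\tau(f^*)$:
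\[
x_p^*=\frac1N\sum_{i:\,p\in P_i}\frac{\exp(-T_p(\tau^*)/\gamma)}{\sum_{q\in P_i}\exp(-T_q(\tau^*)/\gamma)}.
\]
When all paths are admissible, this is the minimizer of the entropy-regularized Beckmann potential in \cite{source}.

\begin{theorem}\label{Th:where}
Assume \eqref{eq:L} and \eqref{eq:shift}. The largest number of drivers in which two Nash equilibria differ has mean at most $48\kappa$. For Gumbel tastes, moreover,
\[
\E\max_{s\ \mathrm{Nash}}\Bigl\|\frac{x(s)}N-x^*\Bigr\|_2\le8\sqrt{\frac\kappa N}.
\]
\end{theorem}
\begin{proof}
The first claim follows from Lemmas~\ref{L:few} and~\ref{L:drift}. The second is trivial if $N<4\kappa$, so assume $N\ge4\kappa$.

Let $s_i^*$ be the best route of $i$ under the costs $\tau^*$. Define $R^*$ and $n^*(u)$ using these costs. The routes $s^*_i$ are independent and have the logit law. Hence $\E\|x(s^*)-Nx^*\|_2^2\le N$, and
\[
Z=\sum_ea_e\bigl(f_e(s^*)-f_e^*\bigr)^2\quad\text{satisfies}\quad\E Z\le\sum_ea_ef_e^*\le N.
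\]
Let $s$ be a Nash equilibrium that differs from $s^*$ in $D^*$ drivers, and put $\Delta=\tau(f(s))-\tau^*$. No driver gains by moving to $s_i^*$. Summing these inequalities and using \eqref{eq:coco},
\[
R^*(s)\le D^*-\langle\Delta,f(s)-f(s^*)\rangle\le D^*-\|\Delta\|^2+\|\Delta\|\sqrt Z\le D^*+Z/4.
\]
Also $D^*\le n^*(u)+R^*(s)/u$. With $u=\sqrt{N/\kappa}\ge2$ we get $D^*\le2n^*(u)+Z/(2u)$. This bound does not depend on $s$, and its mean is at most $4.5\sqrt{\kappa N}$. Finally, $\|x(s)-x(s^*)\|_2\le\sqrt2D^*$.
\end{proof}

\section{A network with slow convergence}

\begin{theorem}\label{Th:lower}
Let $\kappa\ge C$ and $N\ge C\kappa^2$. There is a game with $N$ drivers, linear non-decreasing costs, at most two admissible routes per driver, Gumbel tastes and $L/\gamma=\kappa$ that has the following property. With probability at least $0.9$ over the tastes, there is a profile from which the maximal improving path is unique and has at least $\exp(c\sqrt{\kappa/\ln\kappa})$ moves.
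\end{theorem}

From this profile, $\lambda T_{eq}$ is a sum of at least that many independent exponential variables of mean one. For Gumbel tastes and a fixed confidence level, the worst-case time is thus $N^{o(1)}$ when $\kappa=(\ln N)^a$ with $a<2$, and superpolynomial when $a>2$.

The proof embeds a slow system of $O(k)$ spins into the game. Each spin is played by one driver. Her taste is cancelled to $O(k)$ binary digits by groups of other drivers who never move. This takes $O(k^2)$ groups, which explains the square root.

\textbf{A slow spin system.} Consider spins $\zeta_v\in\{\pm1\}$ with symmetric couplings $w_{vv'}$ and external fields $\beta_v$. A spin is \emph{unstable} if its sign is opposite to its local field $\beta_v+\sum_{v'\ne v}w_{vv'}\zeta_{v'}$.

\begin{lemma}[after \cite{ms}]\label{L:spins}
For each $k\ge1$ there is a system of $8k+1$ spins with integer parameters and $|\beta_v|+\sum_{v'}|w_{vv'}|\le8^{k+2}$ that behaves as follows. Start with all spins equal to $-1$ and flip unstable spins until none is left. Before each flip exactly one spin is unstable, no local field is ever zero, and there are at least $3^k$ flips.
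\end{lemma}
\begin{proof}
Level $0$ is a single spin, denoted both by $(0,1)$ and by $(0,8)$. Level $j\in\{1,\dots,k\}$ is a path $(j,1),\dots,(j,8)$ with successive couplings $8^j\cdot(7,5,5,3,3,1,1)$. Its spins $2,4,6$ are coupled to $(j-1,1)$ with weights $8^j,-8^j,8^j$. Its spins $3,5,7$ are coupled to $(j-1,8)$ with weights $1,-1,1$. The only external field is $8^{k+1}$ at $(k,1)$. The \emph{input} of level $j-1$ is the sign of $\zeta_{j,2}-\zeta_{j,4}+\zeta_{j,6}$. The input of level $k$ is $+1$.

Comparing weights gives the signs of all local fields. Spin $(j,1)$ follows the input of its level. For $j\ge1$, spins $2,4,6,8$ follow their predecessors on the path. Spins $3,5,7$ follow their two neighbours on the path when these agree. Otherwise they follow $\zeta_{j-1,8}$, $-\zeta_{j-1,8}$ and $\zeta_{j-1,8}$, respectively. In particular, levels $0,\dots,j$ are stable when all their spins equal the input of level $j$.

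Suppose instead that all these spins equal $-\zeta$ while the input of level $j$ is held at $\zeta$. We claim that they all turn to $\zeta$ along a unique sequence, in which $(j,8)$ flips only at the last step. This is clear for $j=0$. For $j\ge1$, spins $1,2$ flip and reverse the input of level $j-1$. Spin $3$ waits while the lower levels turn to $\zeta$. Then spins $3,4$ flip, and spin $5$ waits while the lower levels return to $-\zeta$. Then spins $5,6$ flip, and spin $7$ waits while the lower levels turn to $\zeta$ again. Finally spins $7,8$ flip. This proves the claim by induction, and each level at least triples the length.
\end{proof}

\textbf{A rounding lemma.} Put $b_1=b_4=(1,-1,0)$, $b_2=(0,1,-1)$ and $b_3=(1,1,-1)$.

\begin{lemma}\label{L:round}
There are absolute constants $c_0\in(0,1/2]$ and $M_0\in\mathbb N$ with the following property. For every $\hat x\in\R^4$ and every integer $x_4$ with $|x_4-\hat x_4|\le11$, there are integers $x_1,x_2,x_3$ such that $\rho=\sum_a(x_a-\hat x_a)b_a$ satisfies
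\[
\tfrac12|\langle b_a,\rho\rangle|\le\tfrac14\|b_a\|_2^2-c_0,\qquad |x_a-\hat x_a|\le M_0\qquad(a=1,\dots,4).
\]
\end{lemma}
\begin{proof}
The vectors $b_1,b_2,b_3$ form a basis of $\Z^3$, so $\rho$ ranges over a full coset of $\Z^3$. Each $b_a$ has entries of both signs. Hence the representative of the coset in $(-\frac12,\frac12]^3$ satisfies $|\langle b_a,\rho\rangle|<\frac12\|b_a\|_2^2$ for all $a$. These conditions are open, so compactness of $\R^3/\Z^3$ gives a uniform slack for a suitable representative. The inequalities bound $\rho$, and hence all $x_a-\hat x_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:lower}]
We use the units of Section~\ref{sec:time}, so $\gamma=N/\kappa$. Put
\[
\eps=\frac{c_0}{M_0+7},\qquad k=\bigl\lfloor c_1\sqrt{\kappa/\ln\kappa}\bigr\rfloor,\qquad\eta=2^{-5k}.
\]
Here $c_1$ is a small absolute constant. The constant $C$ in the theorem is chosen after $c_1$, so $k$ is large.

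\emph{The game.} Drivers are divided into types of equal size $n_0$. Type $v$ has two routes, $v^+$ and $v^-$. A \emph{factor} consists of a weight $\mu>0$ and a vector $\alpha$ with entries in $\{0,\pm1\}$, indexed by the types. It creates two edges, each with cost $\mu f/2$. If $\alpha_v=1$, then $v^+$ uses the first edge and $v^-$ the second. If $\alpha_v=-1$, it is the other way round. Connecting edges of zero cost turn these edge sets into paths.

Let $x_v$ be the flow on $v^+$, and let $J=\sum\mu\alpha\alpha^{\top}$, summed over the factors. The travel time of $v^+$ minus that of $v^-$ is
\[
h_v(x)=\sum_{v'}J_{vv'}(x_{v'}-n_0/2).
\]
Call $\theta=\xi_{i,v^+}-\xi_{i,v^-}$ the \emph{threshold} of a driver $i$ of type $v$. She gains by leaving
\begin{equation}\label{eq:switch}
v^-\ \text{ iff }\ \theta>h_v(x)+J_{vv}/2,\qquad\qquad v^+\ \text{ iff }\ \theta<h_v(x)-J_{vv}/2.
\end{equation}
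We use the following types and factors.
\begin{itemize}
\item There is a \emph{spin type} for each spin of Lemma~\ref{L:spins}. Each coupling gives a factor $\mathbf 1_v-\operatorname{sign}(w_{vv'})\mathbf 1_{v'}$ of weight $2\eta|w_{vv'}|$. Thus $J_{vv'}=-2\eta w_{vv'}$ for distinct spin types.
\item For each spin $v$ and each $j\in\{1,\dots,5k\}$ there is a \emph{cell} of four types. It has three factors of weight $1/2$, given by the rows of the matrix with columns $b_1,\dots,b_4$.
\item The fourth type of this cell is denoted by $[v,j]$. It is joined to $v$ by the factor $\mathbf 1_v+\mathbf 1_{[v,j]}$ of weight $\eps2^{-j}$.
\end{itemize}
The total slope of each route of type $v$ is $J_{vv}/2\le1$, so \eqref{eq:L} holds with $L=N$. There are at most $200k^2\le\kappa$ types. Take $n_0$ as large as possible, and give the remaining drivers a single route of zero cost. Then
\begin{equation}\label{eq:n0}
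n_0/\gamma\ge\kappa/(400k^2)\ge\ln\kappa/(400c_1^2).
\end{equation}

\emph{Thresholds near the fractional equilibrium.} Let $\hat x_v$ be the flow on $v^+$ in the fractional equilibrium, and put $\hat h_v=h_v(\hat x)$. We claim that with probability at least $0.9$ the following hold for every type $v$:
\begin{enumerate}
\item[(i)] every open subinterval of $[\hat h_v-1,\hat h_v+1]$ of length $\eps$ contains a threshold of type $v$;
\item[(ii)] any two thresholds of type $v$ in $[\hat h_v-1,\hat h_v+1]$ differ by more than $2^{-k}$.
\end{enumerate}
The thresholds are i.i.d.\ logistic, and almost surely distinct. Their density is at most $1/(4\gamma)$ everywhere and at least $1/(10\gamma)$ on $[-2\gamma,2\gamma]$. By Lemma~\ref{L:stab}, removing $r$ drivers changes $\hat h_v$ by at most $2r$. Taking $r=2$ and summing over pairs of drivers, we see that (ii) fails with probability at most
\[
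\frac{N^2}2\cdot\frac{10}{4\gamma}\cdot\frac{2^{1-k}}{4\gamma}\le\kappa^22^{-k}.
\]

In the logit equilibrium every type splits evenly and all $h_v$ vanish. In the notation of Section~\ref{sec:where}, adding optimality conditions gives $\langle\hat\tau-\tau^*,\hat f-f(s^*)\rangle\le0$. Then \eqref{eq:coco} gives $\|\hat\tau-\tau^*\|\le\sqrt Z$. So $\max_v|\hat h_v|\le2\sqrt Z$, which is at most $\gamma$ except with probability $4\kappa^2/N$.

Fix $v$, and let $\mathcal A$ be the event that $|\hat h_v|\le\gamma$ and (i) fails for $v$. Let $r=\lceil3\ln\kappa\rceil$, and let $I$ be a set of $r$ drivers of type $v$. Write $\hat h^I_v$ for the value of $\hat h_v$ without $I$. Let $\mathcal A_I$ be the event that $|\hat h^I_v|\le\gamma+2r$ and that some open subinterval of $[\hat h^I_v-2r-1,\hat h_v^I+2r+1]$ of length $\eps$ contains no remaining threshold of type $v$. This event contains $\mathcal A$ and is independent of the thresholds of $I$.

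On $\mathcal A_I$ take the leftmost such interval. It lies in $[-2\gamma,2\gamma]$. Let $\mathcal A'_I\subseteq\mathcal A_I$ be the event that all thresholds of $I$ fall in its right half. Then
\[
\Prob(\mathcal A_I')\ge\Prob(\mathcal A)\,\bigl(\eps/(20\gamma)\bigr)^r.
\]
On $\mathcal A_I'$, the thresholds of $I$ are consecutive among those of type $v$. The smallest of them follows a gap of length at least $\eps/2$ and lies within $4r+1$ of $\hat h_v$. Hence at most $21r/\eps$ of the events $\mathcal A'_I$ occur simultaneously. Summing over $I$,
\[
\Prob(\mathcal A)\Bigl(\frac{n_0\eps}{20\gamma r}\Bigr)^r\le\Prob(\mathcal A)\binom{n_0}r\Bigl(\frac\eps{20\gamma}\Bigr)^r\le\frac{21r}\eps.
\]
By \eqref{eq:n0}, the first fraction is at least $e$ when $c_1$ is small. So $\Prob(\mathcal A)\le21r\kappa^{-3}/\eps$. A union bound over the types proves the claim. From now on assume (i) and (ii).

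\emph{The spin types.} For every type, the fractional equilibrium satisfies
\begin{equation}\label{eq:count}
\#\{\theta>\hat h_v\}\le\hat x_v\le\#\{\theta\ge\hat h_v\}.
\end{equation}
In a spin type $v$, call \emph{active} the driver with the largest threshold $\theta_v<\hat h_v$. By (i), $\hat h_v-\theta_v<\eps$. Put the drivers with larger thresholds on $v^+$ and those with smaller thresholds on $v^-$. The route of the active driver defines the spin $\zeta_v$. Then $x_v=x_v^\circ+\zeta_v/2$, where $x_v^\circ=\#\{\theta\ge\hat h_v\}+1/2$. Note that $|x_v^\circ-\hat x_v|\le3/2$.

Write $x_{[v,j]}=\lfloor\hat x_{[v,j]}\rfloor+\nu_{vj}$, with integers $\nu_{vj}$ to be chosen. Extend $x^\circ$ by $x^\circ=x$ on the cell types. By \eqref{eq:switch}, the advantage of $v^+$ over $v^-$ for the active driver is
\[
F_v=\theta_v-h_v(x^\circ)+\eta\sum_{v'\ne v}w_{vv'}\zeta_{v'}.
\]
The spin types contribute at most $\frac32(\eps+4\eta8^{k+2})\le2\eps$ in absolute value to $h_v(x^\circ)-\hat h_v$. Rounding down the numbers $\hat x_{[v,j]}$ contributes at most $\eps$. Therefore
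\[
\theta_v-h_v(x^\circ)-\eta\beta_v=\eps\Bigl(\chi_v-\sum_{j=1}^{5k}2^{-j}\nu_{vj}\Bigr),
\]
where $|\chi_v|\le5$ and $\chi_v$ does not depend on the choices made in the cells. Take $\nu_{v1}=\lfloor2\chi_v\rfloor$, and let $\nu_{v2},\nu_{v3},\ldots\in\{0,1\}$ be the next binary digits of $\chi_v$. Then $F_v/\eta$ differs from the local field of spin $v$ by at most $\eps<1$. So $F_v$ has the sign of that field whenever the field is non-zero.

Moreover, $|F_v|\le\eta(8^{k+2}+1)<2^{-k}$ and $h_v(x)=\theta_v-F_v+\zeta_vJ_{vv}/2$. By (ii) and \eqref{eq:switch}, no other driver of type $v$ can improve, whatever the spins are.

\emph{The cell types.} We have $|x_{[v,j]}-\hat x_{[v,j]}|\le11$. Choose the other three counts of each cell by Lemma~\ref{L:round}. For each cell type $y$, put the $x_y$ drivers with the largest thresholds on $y^+$ and the others on $y^-$. By (i) and \eqref{eq:count} this is possible, all drivers on $y^+$ have $\theta>\hat h_y-M_0\eps$, and all drivers on $y^-$ have $\theta<\hat h_y+M_0\eps$.

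If $y$ is the $a$th type of its cell, the three factors of the cell contribute $\frac12\langle b_a,\rho\rangle$ to $h_y(x)-\hat h_y$ and $\frac14\|b_a\|_2^2$ to $J_{yy}/2$. The joining factor contributes at most $\frac\eps2(11+2)$ in absolute value to $h_y(x)-\hat h_y$. Hence, for all values of the spins,
\[
|h_y(x)-\hat h_y|\le J_{yy}/2-c_0+7\eps=J_{yy}/2-M_0\eps.
\]
By \eqref{eq:switch}, no driver of a cell type can improve.

Start with all spins equal to $-1$. The only improving moves are then the flips of Lemma~\ref{L:spins}, and there are at least $3^k$ of them.
\end{proof}

\section{Two-stage traffic assignment model}
As in \cite{source}, add a fictive origin and a fictive destination. Join them to the real zones by edges whose constant costs are the given rents and minus the given salaries. A route in the extended graph specifies a home, a workplace and a path between them. The new edges do not affect $L$. Condition \eqref{eq:shift} holds, for example, when the taste is the sum of an arbitrary term for the pair of zones and an independent Gumbel term of scale $\gamma$ for the route.

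Let each driver choose a best response among all extended routes at rate $\lambda_{\mathrm{Wil}}>0$. Independently, let her choose a best path between her current zones at rate $\lambda_{\mathrm{Beck}}\ge0$. No separation of the two time scales is needed.

\begin{corollary}
Suppose the extended game satisfies the assumptions of Theorem~\ref{Th:main}(a). For every value of $\lambda_{\mathrm{Beck}}$ and every choice of $s(0)$, with probability at least $1-2\sigma$,
\[
\lambda_{\mathrm{Wil}}T_{eq}\le3\ln N+K^{C\sqrt K}.
\]
\end{corollary}
\begin{proof}
Take $\lambda_{\mathrm{Wil}}=1$ and $L=N$. By time $\ln(N/\sigma)$ every driver has made a full revision, except with probability $\sigma$. This event is independent of the tastes. A full revision selects a route of reduced cost at most $2N$. That route stays available until the driver's next full revision, so her reduced cost stays at most $4N$. Thus $G\le7N^2$ from this time on. The proof of Theorem~\ref{Th:main}(a) now applies, because the extra revisions only decrease $G$ and Lemma~\ref{L:end} covers all improving paths.
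\end{proof}

\section{Conclusion}
With non-decreasing Lipschitz costs and persistent tastes satisfying \eqref{eq:shift}, the logarithmic law proposed in \cite{source} holds for exact equilibrium on every network. For smooth costs its leading constant is $1$. For $N\gtrsim\kappa^2$, the worst-case additive term is $\exp(\kappa^{1/2+o(1)})$.

The results do not cover redrawn noise, the hard capacities of the Nesterov--de Palma model, or prescribed zone totals in the two-stage model. The lower bound uses prescribed route sets and a start that depends on the tastes. We do not know whether the additive term is polynomial in $\kappa$ for a start that is independent of the tastes.

\end{document}
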